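# How Precisely Can Partial Frontiers Measure the Impact of Environmental Factors?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order-$m$ and order-$\alpha$ scores of a given firm can be estimated at rates that do not depend on the number $p$ of inputs. Bădin, Daraio and Simar (2010) measure the impact of $r$ environmental factors by a local mean of ratios of such scores, and state for it the rate $n^{-2/(r+4)}$, whatever $p$. We show that this mean suffers from the curse of dimensionality. We consider one output, an unknown input density bounded above and below on a known simplex, and a nondegenerate, twice differentiable distribution of the output and the factors given the inputs. The stated rate is then uniformly attainable if and only if $p\le r+4$. For larger $p$, the minimax risk is $n^{-2/p}\exp(-\gamma\sqrt{\log n})$ up to powers of $\log n$, with an explicit $\gamma$, even if only the input density is unknown. For order-$m$ scores we also find the rate under lower Hölder smoothness in the inputs. Finally, for every $p\ge3$ and the usual orders, we give an example in which the factors are irrelevant, yet the proposed bootstrap intervals, computed with uniform kernels and deterministic bandwidths of the recommended size, detect an impact with probability tending to one.

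**Keywords:** conditional efficiency, partial frontiers, minimax lower bound, curse of dimensionality, polynomial approximation, subsampling

**JEL Classification:** C13, C14, D24

## 1 Introduction and Basic Notations

Efficiency studies often ask whether the environment of a firm helps or hinders it. A common approach computes two scores for each firm, one against all its competitors and one against those sharing its environment, and regresses their ratio on the environmental variables. Partial frontiers are popular for this purpose because they resist outliers and their estimators converge quickly in any dimension. This paper studies whether the second advantage survives the averaging over firms.

We observe $n$ independent copies of $(X,Y,Z)$, where $X\in\mathbb R_+^p$ is the vector of inputs, $Y>0$ is the output and $Z\in[0,1]^r$, $r\ge1$, is the vector of environmental factors. Fix an interior point $z$ and put

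$$F_x(y)=\text{Prob}(Y\le y\mid X\le x),\qquad F_{x,z}(y)=\text{Prob}(Y\le y\mid X\le x,\ Z=z).$$

We call the firms with $X\le x$ the *peers* of $x$. For a distribution function $F$, let $\varphi(F)$ be one of

$$\varphi_m(F)=\int_0^\infty\{1-F(y)^m\}\,dy,\qquad \varphi_\alpha(F)=\inf\{y\mid F(y)\ge\alpha\},\tag{1.1}$$

where the integer $m\ge1$ or the level $\alpha\in(0,1)$ is fixed. The unconditional and conditional partial output scores of $(x,y)$ are $\varphi(F_x)/y$ and $\varphi(F_{x,z})/y$. Our parameter is

$$\tau=\mathbb E\{R(X)\mid Z=z\},\qquad R(x)=\frac{\varphi(F_{x,z})}{\varphi(F_x)}.\tag{1.2}$$

This is the quantity $\tau_m^z(P)$ or $\tau_\alpha^z(P)$ of Bădin, Daraio and Simar (2010), hereafter BDS, who use it to describe the effect of $Z$ on the distribution of inefficiency. They state (Section 3.2, footnote 2) that a kernel regression of the estimated ratios converges at the rate $n^{-2/(r+4)}$, and that their subsampling algorithm provides confidence intervals.

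At a fixed $x$ whose peers have positive probability, the theory is well established. Unconditional partial scores converge at the rate $n^{-1/2}$ and conditional ones at the rate $n^{-2/(r+4)}$; see Cazals et al. (2002), Aragon et al. (2005) and Daouia and Simar (2007). For averages, the closest work concerns full frontiers. Kneip et al. (2015) and Daraio et al. (2018) show that bias invalidates the usual central limit theorems for means of DEA and FDH scores. Those results concern particular estimators, whose pointwise rates already deteriorate with $p$. We know of no published minimax result for (1.2).

We determine the minimax rate for (1.2) in a model where the inputs are supported on a simplex. Beyond an explicit number of inputs, no estimator attains the rate stated by BDS. Up to that number a new estimator attains it, although the kernel estimator can fail with three inputs.

The proofs use the duality between polynomial approximation and priors with matching moments, developed by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Zeng et al. (2024) apply it to a ratio functional with sparse cells in causal inference. Comparing mixtures conditionally on cell counts follows Robins et al. (2009). Aronow and Lopatto (2026) use a random rough design density to hide a signal in variance estimation, and our priors for $s\le1$ share this idea. The additional difficulty here is that peer sets overlap at all scales, so that $\tau$ is not a sum over cells.

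Section 2 presents the model and the rates, and Section 3 constructs the estimator. Section 4 examines the procedure of BDS in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Limits to Measuring the Effect of Z

### 2.1 The model

Suppose that each input has a ceiling and that firms must reach a minimal total size:

$$\mathcal X=\{x\mid x\le(2,\dots,2),\ t(x)\ge0\},\qquad t(x)=x^1+\dots+x^p-(2p-1).$$

This is a simplex contained in $[1,2]^p$. We call $t(x)\in[0,1]$ the *depth* of $x$. Both $dx$ and the volume $|S|$ refer to the uniform probability on $\mathcal X$.

The peer set $S_x=\{x'\in\mathcal X\mid x'\le x\}$ is a copy of $\mathcal X$ reduced by the factor $t(x)$. Hence $|S_x|=t(x)^p$, and the diameter of $S_x$ is at most $2t(x)$. Under $dx$ the depth has density $p(1-t)^{p-1}$, so its uniform mean over $S_x$ is $t(x)/(p+1)$. When two peer sets meet, $S_x\cap S_{x'}=S_{x\wedge x'}$.

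Fix $0<f_-<1<f_+$, a smoothness $s\in(0,2]$, and an interval $I=[y_1,y_2]\subset[1,\bar y]$ of positive length. The model $\mathcal M_s$ consists of the Data Generating Processes (DGPs) satisfying the following conditions.

**(A1)** $X$ has a density $f$ with respect to $dx$, and $f_-\le f\le f_+$.

**(A2)** $Y\in[1,\bar y]$ has a continuous distribution function $G(\cdot|x,z')$ given $(X,Z)=(x,z')$. Given $X=x$, $Z$ has a density $\pi(z'|x)\in[1/B,B]$. The function $k(y,z'|x)=G(y|x,z')\pi(z'|x)$ has $C^2$ norm at most $B$ in $z'$ and Hölder-$s$ norm at most $B$ in $x$, the other arguments being fixed.

**(A3)** (Only for order $\alpha$.) On $I$, we have $1/B\le\partial_yG\le B$ and $|\partial_y^2G|\le B$. Moreover $G(y_1|x,z')\le\alpha-1/B$ and $G(y_2|x,z')\ge\alpha+1/B$.

Here $s=1$ means Lipschitz and $s=2$ means a Lipschitz gradient. The constant $B$ is fixed and sufficiently large in terms of the other parameters. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. Throughout, $n$ is sufficiently large and $L=\log n$.

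### 2.2 Minimax rates

Let $\mathcal E_n=\inf_{\hat\tau}\sup_{P\in\mathcal M_s}\mathbb E_P|\hat\tau-\tau(P)|$, and define

$$\nu=\frac{r+4}2,\qquad\sigma=\min(s,1),\qquad p^*=(1+\sigma)\nu,\qquad\rho=\frac{\sqrt{f_+}+\sqrt{f_-}}{\sqrt{f_+}-\sqrt{f_-}}.$$

The rate of BDS is thus $n^{-1/\nu}$. For $p\ge p^*$, put

$$\epsilon_n=n^{-(1+\sigma)/p}e^{-\gamma\sqrt L},\qquad\gamma=\frac2p\sqrt{(1+\sigma)\kappa\log\rho},\qquad\kappa=\begin{cases}p-1-s\nu,&s\le1,\\ p-1,&s>1.\end{cases}\tag{2.1}$$

**Theorem 1.** *Consider either type of partial frontier and any $s\in(0,2]$. Then $\mathcal E_n\ge c\,n^{-1/\nu}$. If $p>p^*$, then also*

$$\mathcal E_n\ge c\,\epsilon_nL^{-(p+1)/2}.\tag{2.2}$$

*In that case, a bound of the form (2.2) also holds for the maximal expected length of any confidence interval whose coverage over $\mathcal M_s$ is at least a fixed level greater than $1/2$.*

*If $s>1$ and $p>p^*$, the last two conclusions hold already in a submodel where the distribution of $(Y,Z)$ given $X$ is known, does not depend on $n$, and has a polynomial density on $I\times[0,1]^r$.*

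**Theorem 2.** *Consider order-$m$ frontiers with any $s\in(0,2]$, or order-$\alpha$ frontiers with $s=2$. The estimator of Section 3.3 satisfies*

$$\sup_{P\in\mathcal M_s}\mathbb E_P|\hat\tau-\tau(P)|\le\begin{cases}C\,n^{-1/\nu},&p\le p^*,\\ C\,\epsilon_nL^{C},&p>p^*.\end{cases}\tag{2.3}$$

### 2.3 What do these rates tell us?

First, in the cases covered by Theorem 2, the rate $n^{-2/(r+4)}$ is uniformly attainable exactly when $p\le p^*$. For $s\ge1$ this reads $p\le r+4$. For small $s$ and one environmental factor, three inputs are already too many.

Second, the obstacle comes from the smallest firms. A fraction of order $n^{-1/p}$ of the population has a bounded expected number of observed peers. The benchmark of such a firm depends on how its peers are spread over $S_x$, and this can move the benchmark by $n^{-\sigma/p}$. Theorem 1 shows that averaging cannot cancel these errors by any power of $n$. The two theorems together show that the possible cancellation is the factor $e^{-\gamma\sqrt{\log n}}$, up to logarithms.

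Third, smoothness beyond $s=1$ does not improve the exponent $2/p$, and neither does complete knowledge of the attainable sets and of the inefficiency distribution. The reason is that a partial frontier also depends on the input density. The exponent is the same when $f$ is known to lie within one percent of the uniform density; only $\gamma$ and the constants change.

Finally, the phenomenon is not confined to ratios. For $p\ge5$, the mean unconditional partial score $\mathbb E\{\varphi(F_X)/Y\}$ cannot be estimated uniformly over $\mathcal M_s$ at the rate $n^{-1/2}$ (see the end of Appendix A.1).

## 3 Nonparametric Estimator

Split the sample into four parts $\mathcal S^1,\dots,\mathcal S^4$ of size $\lfloor n/4\rfloor$. For a function $g$ of the inputs, write $g[S]=\mathbb E\{g(X)\mid X\in S\}$; in particular $X[S]$ is the centroid of $S$ under $f$. Let $K_b(z')=(2b)^{-r}\mathbb 1(\|z'-z\|_\infty\le b)$.

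### 3.1 Linearization and pilot estimators

Let $\mathbf k(x)$ be the pair of functions

$$y\mapsto\big(k(y,z|x),\ \text{Prob}(Y\le y\mid X=x)\big),$$

with the supremum norm $\|\cdot\|$. It is Hölder-$s$ in $x$, and

$$R(x)=\mathcal R(\mathbf k[S_x]),\qquad\mathcal R(k_1,k_2)=\frac{\varphi\big(k_1/k_1(\bar y)\big)}{\varphi(k_2)}.$$

Let $\mathcal K$ be the set of pairs such that $k_1(\bar y)\in[1/B,B]$, and $k_1/k_1(\bar y)$ and $k_2$ are continuous distribution functions on $[1,\bar y]$. For order $\alpha$ we also require that these two functions satisfy (A3). These properties are preserved under averaging, so $\mathbf k[S_x]\in\mathcal K$. Put $\vartheta=2$ for order $m$ and $\vartheta=3/2$ for order $\alpha$.

**Lemma 1.** *For each $\mathbf k\in\mathcal K$ there is a linear functional $\mathcal L_{\mathbf k}$, given by two signed measures of total variation at most $C$, such that*

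$$|\mathcal R(\mathbf k')-\mathcal R(\mathbf k)-\mathcal L_{\mathbf k}(\mathbf k'-\mathbf k)|\le C\|\mathbf k'-\mathbf k\|^\vartheta\quad\text{for all }\mathbf k'\in\mathcal K.$$

**Lemma 2.** *Let $H=n^{-1/(p+s\nu)}$ and $t=t(x)$. From $\mathcal S^1$ one can construct $\tilde\pi(x)\in[0,B]$ and $\tilde{\mathbf k}_x\in\mathcal K$ such that*

$$\mathbb E|\tilde\pi(x)-\pi(z|x)|^2\le CH^{2s},\qquad\mathbb E\|\tilde{\mathbf k}_x-\mathbf k[S_x]\|^2\le Ce(x)^2,$$

*where $e(x)=\{n(t\vee H)^p\}^{-1/\nu}+\mathbb 1(s>1)\,t\,(1\vee nt^p)^{-1/2}$.*

Write $\mathcal L_x=\mathcal L_{\tilde{\mathbf k}_x}$ and define

$$\tilde R(x)=\mathcal R(\tilde{\mathbf k}_x),\qquad\mu_x(x')=\mathcal L_x\big(\mathbf k(x')-\tilde{\mathbf k}_x\big).$$

The first-order correction to $\tilde R(x)$ is $\mu_x[S_x]$. To estimate it we use

$$\xi_{x,b}=\mathcal L_x\Big(\big(\mathbb 1(Y\le\cdot)K_b(Z),\ \mathbb 1(Y\le\cdot)\big)-\tilde{\mathbf k}_x\Big).$$

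Given $\mathcal S^1$, condition (A2) implies that $\mathbb E(\xi_{x,b}\mid X=x')$ has bounded Hölder-$s$ norm in $x'$, and that

$$\mathbb E(\xi_{x,b}\mid X=x')=\mu_x(x')+O(b^2),\qquad\mathbb E(\xi_{x,b}^2\mid X)\le Cb^{-r}.\tag{3.1}$$

### 3.2 Firms with few peers

We enlarge the peer sets that are too small. If $t(x)<h$, let $S_x^h$ be the peer set of the point of depth $h$ on the segment from $x$ to $(2,\dots,2)$. Otherwise let $S_x^h=S_x$. These sets contain $x$, increase with $h$, and have volume $(t(x)\vee h)^p$.

With $h_0=n^{-1/p}L^2$, sample means over $S_x^{h_0}$ are nearly unbiased. When $p\ge p^*$, we must also estimate the error caused by the enlargement.

Suppose that for each $x$ with $t(x)<h_0$ we have a function $\xi_x$ of one observation, and let $g_x(x')=\mathbb E(\xi_x\mid X=x')$. Choose $a\in[0,\gamma\sqrt L]$ and set $\epsilon=n^{-(1+\sigma)/p}e^{-a}$. Put $h_l=2^{-l}h_0$, and let $l^*$ be the first index with $h_l^{1+\sigma}\le\epsilon$. With $S_l=S_x^{h_l}$, define

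$$P_l=|S_l|^{-1}\text{Prob}(X\in S_l),\qquad Q_l=|S_l|^{-1}\mathbb E\{\xi_x\mathbb 1(X\in S_l)\}.$$

Then

$$g_x[S_{l+1}]-g_x[S_l]=\frac{Q_{l+1}P_l-Q_lP_{l+1}}{P_lP_{l+1}}.\tag{3.2}$$

Let $\bar f=(f_++f_-)/2$ and $\delta=(f_+-f_-)/(f_++f_-)$, so that $P_l=\bar f(1+\delta u_l)$ with $|u_l|\le1$. For $0\le d<1$ and $|u|\le1$, the Poisson kernel gives the classical expansion in Chebyshev polynomials

$$\frac1{1+du}=\frac1{\sqrt{1-d^2}}\Big\{1+2\sum_{j\ge1}(-\varrho(d))^jT_j(u)\Big\},\qquad\varrho(d)=\frac d{1+\sqrt{1-d^2}}.\tag{3.3}$$

Note that $\varrho(\delta)=1/\rho$. Expand $1/(P_lP_{l+1})$ by (3.3), and retain the terms of total degree at most

$$J_l=\big\lceil\log(h_l^{1+\sigma}/\epsilon)/\log\rho\big\rceil .$$

This replaces (3.2) by a polynomial of degree at most $J_l+2$ in four expectations. Divide $\mathcal S^3$ into $J_0+2$ groups of equal size. Estimate each monomial without bias by replacing its factors with sample means from distinct groups. Let $\hat D(x)$ be the sum of the resulting estimators over the levels $l<l^*$ with $h_l>t(x)$. In particular, $\hat D(x)=0$ if $t(x)\ge h_0$.

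**Lemma 3.** *Suppose that on $S_x^{h_0}$ we have $\mathbb E(\xi_x^2\mid X)\le V$ and $|g_x(x')-g_x(x'')|\le C|x'-x''|^\sigma$. Then*

$$\int_{t(x)<h_0}\big|\mathbb E\hat D(x)-g_x[S_x]+g_x[S_x^{h_0}]\big|\,dx\le CL\epsilon,$$

*and, for every function $\phi$ with $|\phi|\le1$,*

$$\mathbb V\Big(\int\phi\hat D\,dx\Big)+\frac1n\int\mathbb E\hat D^2dx\le Vn^{-1-1/p}\exp\Big\{\frac{pa^2}{4(1+\sigma)\log\rho}+C\sqrt L\log L\Big\}.$$

*The constants do not depend on $a$.*

### 3.3 The algorithm

Take $b=n^{-1/(r+4)}$.

**[1]** From $\mathcal S^1$, compute $\tilde\pi$, $\tilde R$ and $\mathcal L_x$. If $s>1$, keep also the bounded estimator $\tilde{\mathbf g}(x)$ of $\nabla\mathbf k(x)$ constructed in the proof of Lemma 2.

**[2]** Let $\hat\ell_0(x)$ be the mean of $\xi_{x,b}$ over the observations of $\mathcal S^2$ with inputs in $S_x^{h_0}$, or zero if there are none.

**[3]** If $p<p^*$, put $\hat\ell_1=0$. Otherwise take $a=\gamma\sqrt L-C_1\log L$, with $C_1$ a large constant, and proceed as follows.

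- **[3.1]** If $s\le1$, let $\hat\ell_1=\hat D$, computed with $\xi_x=\xi_{x,b'}$ and $b'=(\epsilon/h_0)^{1/2}$.
- **[3.2]** If $s>1$, compute $\hat D(x)$ for each coordinate of $\xi_x=X-x$. Let $\hat\ell_1(x)$ be the scalar product of this vector with $\mathcal L_x(\tilde{\mathbf g}(x))$.

**[4]** Writing $\text{Ave}$ for the mean over $\mathcal S^4$, return

$$\hat\tau=\frac{\text{Ave}\big[K_b(Z_i)\tilde R(X_i)+\tilde\pi(X_i)\{\hat\ell_0(X_i)+\hat\ell_1(X_i)\}\big]}{\text{Ave}[K_b(Z_i)]\vee B^{-1}}.\tag{3.4}$$

The algorithm uses the constants of the model. Its purpose is to establish the rate, and we make no claim about its performance in small samples.

## 4 An Illustration

Theorem 1 concerns inference that is valid uniformly over a model. The procedure of BDS can also fail at a single DGP, and with fewer inputs.

Let $X$, $Y$ and $Z$ be independent and uniform on $\mathcal X$, $[1,2]$ and $[0,1]^r$. The environment has no effect, so $\tau=1$. Let $\hat\tau_n^z$ be the estimator (3.7) of BDS with uniform kernels and Nadaraya–Watson weights. It is the mean of

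$$\varphi(\hat F_{X_i,Z_i})/\varphi(\hat F_{X_i})$$

over the firms with $\|Z_i-z\|_\infty\le b_n'$. Here $\hat F_{X_i}$ is the empirical distribution of the outputs $Y_j$ with $X_j\le X_i$, and $\hat F_{X_i,Z_i}$ imposes in addition $\|Z_j-Z_i\|_\infty\le b_n$. We take both bandwidths to be fixed multiples of $n^{-1/(r+4)}$, the order assumed in the theory of BDS. Cross-validated bandwidths are not analyzed.

For a subsample size $n'$, their confidence interval (3.16) has endpoints $\hat\tau_n^z-(n'/n)^{1/\nu}q^*$. The two values $q^*$ are quantiles, at fixed levels in $(0,1)$, of the subsampling distribution of $\hat\tau_{n'}^{*,z}-\hat\tau_n^z$, with the bandwidths rescaled to the size $n'$.

**Proposition 1.** *In this example let $p\ge3$, and take either $m\ge2$, or $\alpha=1-1/d$ with an integer $d\ge2$. There is a constant $\mu>0$ such that*

$$n^{\beta}(\hat\tau_n^z-1)\xrightarrow{\ P\ }-\mu,\qquad\beta=\frac4{p(r+4)}<\frac2{r+4}.\tag{4.1}$$

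*If $n'\to\infty$ and $n'/n$ has a limit in $[0,1)$, the confidence interval lies entirely below the true value $1$ with probability tending to one.*

The levels $0.5$, $0.75$, $0.90$, $0.95$ and $0.99$ used by BDS all have the required form. The conclusion holds simultaneously for the 49 subsample sizes of their suggested grid, and hence for any data-driven choice among them. For $3\le p\le r+4$, Theorem 2 shows that another estimator recovers the lost rate.

## 5 Conclusions

The dimension-free rates of individual partial scores do not extend to the mean ratios that measure environmental impact. In the twice differentiable model on the simplex, the regression rate is attainable exactly up to $r+4$ inputs. Beyond this, the minimax risk is $n^{-2/p}e^{-\gamma\sqrt{\log n}}$ up to powers of $\log n$.

The lower bounds apply to every model containing ours. The upper bounds are proved for one output and a known simplex, and for order $\alpha$ only when $s=2$. We have not determined the exact power of $\log n$, nor constructed a practical confidence interval for the range $3\le p\le p^*$.

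## A Appendix

We use two standard inequalities. The first is the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1): a function $U$ of independent variables satisfies $\mathbb V(U)\le\sum_i\mathbb E(U-U_i)^2$, where $U_i$ is computed with the $i$th variable deleted or replaced by an independent copy. The second is a case of Theorem 2.14.1 of van der Vaart and Wellner (1996): for iid real pairs $(W_i,Y_i)$,

$$\mathbb E\sup_y\Big|\frac1n\sum_{i=1}^nW_i\mathbb 1(Y_i\le y)-\mathbb E\{W\mathbb 1(Y\le y)\}\Big|^2\le\frac{C\,\mathbb EW^2}n.\tag{A.1}$$

### A.1 Proof of Theorem 1

**A submodel.** Let $v$ be the uniform distribution function on $I$, and put $G_a=v-a\,v(1-v)$ for $|a|\le1/2$. Take $Z$ uniform and independent of $X$, and

$$G(\cdot|x,z')=G_{\theta(x)\zeta(z')}.$$

Here $|\theta|\le c_1$, $0\le\zeta\le1$, $\zeta(z)=1$, and $\bar\zeta=\int\zeta$ is bounded away from one. Since $G_a$ is affine in $a$,

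$$\tau=\int f(x)\,\Phi(M(x))\,dx,\qquad M(x)=\theta[S_x],\qquad\Phi(a)=\frac{\varphi(G_a)}{\varphi(G_{\bar\zeta a})}.\tag{A.2}$$

For both types of frontier, $a\mapsto\varphi(G_a)$ is smooth with a positive derivative. So if $c_1$ is small, then $c\le\Phi'\le C$ and $|\Phi''|\le C$ on $[-c_1,c_1]$.

Let $\zeta_b(z')=\chi((z'-z)/b)$, where $\chi$ is smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Take $f=1$, $\zeta=\zeta_b$ and $b=n^{-1/(r+4)}$, and compare $\theta=0$ with $\theta=c_1b^2$. Both DGPs belong to $\mathcal M_s$, and their parameters differ by at least $cb^2$. The squared Hellinger distance between the two samples is at most $Cc_1^2nb^{4+r}=Cc_1^2$. Le Cam's two-point argument gives $\mathcal E_n\ge cn^{-1/\nu}$.

**The two priors.** Now let $p>p^*$. Put

$$w=\frac1p\sqrt{\frac{\kappa L\log\rho}{1+\sigma}},\qquad h=n^{-1/p}e^{-w},$$

and let $J$ be the smallest even integer with $J\ge1+\kappa L/(p^2w)$.

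Fix a density $f_0$ that satisfies (A1) and equals $\bar f$ on a layer $\{t\le t_0\}$, $t_0>0$. This is possible because $f_-<1<f_+$. Let $D\ge2$ be a constant to be chosen below.

Choose points $x_j,x_j'$, $j=1,\dots,N$, of depth $h$, with all coordinates at most $2-h$ and mutual distances greater than $(2D+4)h$. We can take $N\asymp h^{1-p}$. Call $A_j=S_{x_j}$ and $A_j'=S_{x_j'}$ the *blocks*. They are disjoint, and if $t(x)\le Dh$ then $S_x$ meets at most one of them. For $u_j\in[-1,1]$, set

$$f=f_0\Big\{1+\delta\sum_ju_j(\mathbb 1_{A_j}-\mathbb 1_{A_j'})\Big\}.$$

This is a density satisfying (A1). We distinguish two cases.

- *Case $s>1$.* Take $\theta(x)=c_1t(x)$ and $\zeta(z')=1-|z'-z|^2/r$. Put $\eta_j=1$ for all $j$. Only $f$ is unknown.
- *Case $s\le1$.* For signs $\eta_j=\pm1$, take $\theta(x)=-c_1\eta_j\,\text{dist}(x,\mathbb R^p\setminus A_j)^s$ on $A_j$, and $\theta=0$ outside $\bigcup_jA_j$. Take $\zeta=\zeta_b$ with $b=h^{s/2}$.

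All these DGPs belong to $\mathcal M_s$.

Let $\Pi$ be the distribution under which $u$ has the arcsine law on $[-1,1]$, and $\eta$ equals one (first case) or is an independent fair sign (second case). Under the prior $\Pi_\pm$, the pairs $(u_j,\eta_j)$ are independent with density $1\pm\eta T_J(u)$ relative to $\Pi$. Under the arcsine law, $T_J$ is orthogonal to all polynomials of lower degree. In particular $\mathbb E_\pm u_j=0$.

**Step 1: the two mixtures are indistinguishable.** The probability of $A_j\cup A_j'$ is $2\bar fh^p$ for all parameter values, and the distribution outside the blocks is fixed. We may therefore condition on which observations fall in each pair of blocks. Let $n_j$ be their number in pair $j$. The data in different pairs are then independent under both mixtures.

The likelihood in pair $j$ is a polynomial of degree at most $n_j$ in $u_j$. So its two mixtures coincide if $n_j<J$. Otherwise their squared Hellinger distance is at most $2$.

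For $s\le1$ there is a better bound. Couple the priors by keeping $u_j$ and reversing $\eta_j$. This changes the law of one observation in the pair by a squared Hellinger distance at most $Ch^{2s}b^r=Ch^{s\nu}$. By convexity and subadditivity, the squared distance between the mixtures is at most $Cn_jh^{s\nu}$.

Moreover,

$$\mathbb E\{n_j\mathbb 1(n_j\ge J)\}\le J\,\mathbb E\binom{n_j}J\le\frac{(2\bar fnh^p)^J}{(J-1)!}\le C(nh^p)^J.$$

Summing over $j$, in both cases the squared Hellinger distance between the two mixtures of the whole sample is at most

$$Ch^{-\kappa}(nh^p)^J=C\exp(\kappa L/p+\kappa w-pwJ)\le Ce^{-(p-\kappa)w}\longrightarrow0.\tag{A.3}$$

**Step 2: concentration and linearization of $\tau$.** Let $\omega_j(x)$ be the conditional probability of $A_j\cup A_j'$ given $S_x$, under $f_0$. With $t=t(x)$,

$$\omega_j(x)\le C\min\{1,(h/t)^p\},\qquad\sum_j\omega_j(x)\le\min\{1,Ch/t\}.\tag{A.4}$$

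Also, $\omega_j(x)=0$ unless $x$ is within $2(t+h)$ of $x_j$ or $x_j'$. At depth $t$, such points form a set of $(p-1)$-dimensional measure at most $C(t+h)^{p-1}$. Consequently $\int\omega_j\,dx\le Ch^pL$.

Changing $(u_j,\eta_j)$ changes $f$ on a set of volume $2h^p$, and changes $M(x)$ by at most $C\omega_j(x)$. The Efron–Stein inequality gives

$$\mathbb V_\pm(\tau)\le CN(h^pL)^2\le Ch^{p+1}L^2.\tag{A.5}$$

Let $M_0=0$ if $s\le1$. If $s>1$, let $M_0$ be the function $M$ for $f=f_0$. We claim that

$$\mathbb E_\pm\int(M-M_0)^2dx\le Ch^{1+2\sigma}.\tag{A.6}$$

For $s\le1$, this follows from $|M|\le Ch^s\min(1,h/t)$. For $s>1$, $M-M_0$ is a fraction with denominator at least $1-\delta$ and numerator $\sum_ju_ja_j(x)$, where the $a_j$ are nonrandom and $|a_j|\le Ct\omega_j$. The $u_j$ are independent and centered, so (A.4) gives

$$\mathbb E_\pm(M-M_0)^2\le Ct^2\min\{1,(h/t)^p\}.$$

Since $p\ge4$, the integral is $O(h^3)$. This proves (A.6).

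The term $\int f\,\Phi(M_0)\,dx$ has the same mean under both priors. A Taylor expansion in (A.2) therefore yields

$$\mathbb E_+\tau-\mathbb E_-\tau=\mathbb E_+\Lambda-\mathbb E_-\Lambda+O(h^{1+2\sigma}),\qquad\Lambda=\int f\,\Phi'(M_0)(M-M_0)\,dx.\tag{A.7}$$

**Step 3: separation of the means.** Write $\langle U\rangle_j=\int\eta_jT_J(u_j)\,U\,d\Pi(u_j,\eta_j)$. We show that, whatever the values of the other parameters,

$$\langle\Lambda\rangle_j\ge c\,h^{p+\sigma}J^{-p-1}\rho^{-J}.\tag{A.8}$$

Points with $\omega_j(x)=0$ contribute nothing. Neither do the points of $A_j\cup A_j'$: their peer sets lie inside a block, so $M(x)$ does not depend on $u_j$, while $f(x)$ is affine in $u_j$. At the remaining points, the weight $f(x)\Phi'(M_0(x))$ lies in $[c,C]$ and does not depend on $(u_j,\eta_j)$. It thus suffices to study $\langle M(x)\rangle_j$.

*Points with $t>Dh$.* For fixed $\eta_j$, we can write

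$$M(x)=\frac{d_0+d_1u_j}{1+d_2u_j},\qquad|d_0|\le Ct^\sigma,\quad|d_1|\le Ct^\sigma\omega_j,\quad|d_2|\le C\omega_j.$$

For $i\ge1$, the coefficient of $u_j^i$ in its power series is at most $Ct^\sigma\{C_2(h/t)^p\}^i$ in absolute value, where $C_2$ does not depend on $D$. Choose $D$ so that $C_2D^{-p}\le1/(2\rho)$. Only powers $i\ge J$ contribute to $\langle M(x)\rangle_j$. The total contribution of these points is therefore at most

$$C\int_{Dh}^1t^{\sigma+p-1}\{C_2(h/t)^p\}^J\,dt\le Ch^{p+\sigma}(2\rho)^{-J}\tag{A.9}$$

in absolute value.

*Points with $t\le Dh$.* Suppose that $S_x$ meets $A_j$. It then meets no other block, and $f_0$ is constant on it. Write $\omega=\omega_j(x)$, and let $\theta_{\rm in}$ and $\theta_{\rm out}$ be the uniform means of $\theta$ over $S_x\cap A_j$ and $S_x\setminus A_j$. Then

$$M(x)=\theta_{\rm in}+\frac{(1-\omega)(\theta_{\rm out}-\theta_{\rm in})}{1+\delta\omega u_j}.$$

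The quantity $\psi(x)=\eta_j(1-\omega)(\theta_{\rm out}-\theta_{\rm in})$ is nonnegative and does not depend on $(u_j,\eta_j)$. For $s\le1$, this holds because $\theta_{\rm out}=0$ and $\eta_j\theta\le0$ on $A_j$. For $s>1$, the geometry of Section 2.1 gives

$$\psi(x)=c_1\frac{t(x)-t(x\wedge x_j)}{p+1}\ge0.$$

Since $J$ is even, (3.3) gives

$$\langle M(x)\rangle_j=\psi(x)\frac{\varrho(\delta\omega)^J}{\sqrt{1-\delta^2\omega^2}}\ge0.\tag{A.10}$$

If $S_x$ meets $A_j'$ instead, the contribution is zero for $s\le1$. For $s>1$ it is nonnegative, by the same calculation with $-u_j$ in place of $u_j$.

All points with $t\le Dh$ thus contribute with the same sign, and we may keep only the cube $x_j+[h/(2J),h/J]^p$. It lies in $\mathcal X$ and has volume $c(h/J)^p$. On this cube $c/J\le1-\omega\le C/J$, so that $\psi\ge ch^\sigma/J$ and $\varrho(\delta\omega)^J\ge c\rho^{-J}$. Its contribution dominates (A.9), which proves (A.8).

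**Step 4: conclusion.** Pass from $\Pi_-$ to $\Pi_+$ one pair at a time. At the $j$th step the mean of $\Lambda$ increases by an average of $2\langle\Lambda\rangle_j$. Since $J^{p+1}\rho^J=n^{o(1)}$, the remainder in (A.7) is negligible, and

$$\Delta:=\mathbb E_+\tau-\mathbb E_-\tau\ge c\,h^{1+\sigma}J^{-p-1}\rho^{-J}\ge c\,\epsilon_nL^{-(p+1)/2}.$$

The last inequality uses $(1+\sigma)w+\kappa L\log\rho/(p^2w)=\gamma\sqrt L$.

Because $p+1>2(1+\sigma)$, (A.5) gives $\mathbb V_\pm(\tau)=o(\Delta^2)$. Under each prior, $\tau$ is therefore within $\Delta/4$ of its mean with probability tending to one.

Any estimator defines a test between the two mixtures, by comparison with the midpoint of the two means. By (A.3), the error probabilities of this test sum to at least $1-o(1)$. Hence

$$\sup_P\text{Prob}(|\hat\tau-\tau|\ge\Delta/4)\ge\tfrac12-o(1),$$

which proves (2.2).

Similarly, consider an interval with coverage at least $1-\alpha_0>1/2$. By (A.3), under either mixture it meets the $\Delta/4$-neighborhoods of both means with probability at least $1-2\alpha_0-o(1)$. Its length is then at least $\Delta/2$. ∎

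The argument for $s>1$ needs only $p\ge4$, and its DGPs belong to every $\mathcal M_s$. It is unchanged if $\Phi(M)$ is replaced by $\varphi(G_{\bar\zeta M})\,\mathbb E(Y^{-1}\mid X=x)$, whose derivatives in $M$ obey the same bounds. The minimax risk for $\mathbb E\{\varphi(F_X)/Y\}$ is thus at least $n^{-2/p-o(1)}$ for $p\ge4$. This proves the last claim of Section 2.3.

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** For order $m$,

$$\varphi(F_1)-\varphi(F)=-m\int_1^{\bar y}F^{m-1}(F_1-F)\,dy+O(\|F_1-F\|^2).$$

For order $\alpha$, let $q$ and $q_1$ be the quantiles of $F$ and $F_1$, and put $e=\|F_1-F\|$. By (A3), both quantiles lie in $I$ and $|q_1-q|\le Be$. Difference quotients with a step of order $\sqrt e$ show that $|F_1'-F'|\le C\sqrt e$ on $I$. Apply the mean value theorem to $F_1(q_1)-F_1(q)=-(F_1-F)(q)$. This gives

$$q_1-q=-(F_1-F)(q)/F'(q)+O(e^{3/2}).$$

The other operations defining $\mathcal R$ are quotients with denominators bounded away from zero, and they have quadratic remainders. ∎

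**Proof of Lemma 2.** Let $S\subset\mathcal X$ satisfy $n|S|\ge1$, and take $b_S=c(n|S|)^{-1/(r+4)}$, with $c$ so small that the window lies in $[0,1]^r$. For a bounded function $\phi$, the sample mean of

$$|S|^{-1}\mathbb 1(X\in S)\,\phi(X)\,\big(\mathbb 1(Y\le\cdot)K_{b_S}(Z),\ \mathbb 1(Y\le\cdot)\big)$$

estimates $|S|^{-1}\int_S\phi\,\mathbf kf\,dx$. By (A2) and (A.1), its root mean squared error in the supremum norm is at most

$$C\{b_S^2+(n|S|b_S^r)^{-1/2}\}\le C(n|S|)^{-1/\nu}.\tag{A.11}$$

The same bound holds for the scalar moments $|S|^{-1}\int_S\phi f\,dx$. Truncate all estimated moments to their known bounded ranges, and in particular the estimate of $|S|^{-1}\int_Sf\,dx$ to $[f_-,f_+]$. Taking a quotient, we estimate $\mathbf k[S]$ with the error (A.11). With $S=S_x$, this provides the estimator of $\mathbf k[S_x]$ when $t\ge H$.

Next, for any $x$, take $S=x+H(\mathcal X-x)$. The bound (A.11) is then $CH^s$. If $s\le1$, we have $\mathbf k[S]=\mathbf k(x)+O(H^s)$. If $s>1$, Taylor's formula gives

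$$\mathbf g:=\mathbb V(X\mid S)^{-1}\text{Cov}(X,\mathbf k(X)\mid S)=\nabla\mathbf k(x)+O(H^{s-1}),$$

$$\mathbf k[S]+\mathbf g\cdot(x-X[S])=\mathbf k(x)+O(H^s).$$

By (A1), the eigenvalues of $H^{-2}\mathbb V(X\mid S)$ lie in a fixed interval $[c,C]$, and we truncate those of its estimate to this interval. Both $H\mathbf g$ and the last left-hand side are then Lipschitz functions of the moments above, where $\phi$ ranges over the monomials of degree at most two in $(X-x)/H$.

We thus obtain estimators $\hat{\mathbf k}(x)$ of $\mathbf k(x)$ and, for $s>1$, $\tilde{\mathbf g}(x)$ of $\nabla\mathbf k(x)$, with root mean squared errors at most $CH^s$ and $CH^{s-1}$. Truncate the coordinates of $\tilde{\mathbf g}(x)$ to $[-B,B]$. Let $\tilde\pi(x)$ be the first component of $\hat{\mathbf k}(x)$ at $\bar y$, truncated to $[0,B]$.

Now let $t<H$. If $s\le1$, estimate $\mathbf k[S_x]$ by $\hat{\mathbf k}(x)$. If $s>1$, use

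$$\hat{\mathbf k}(x)+\tilde{\mathbf g}(x)\cdot(\bar X_x-x),$$

where $\bar X_x$ is the mean input of the observed peers, or $x$ if there are none. The root mean squared error of $\bar X_x$ for $X[S_x]$ is at most $Ct(1\vee nt^p)^{-1/2}$. Taylor's formula gives the bound $Ce(x)$ in both cases.

Finally, replace each estimator of $\mathbf k[S_x]$ by a nearest point, up to $1/n$, in a fixed countable dense subset of $\mathcal K$. This at most doubles the error and adds $1/n$. ∎

**Proof of Lemma 3.** Both $l^*$ and $J_0$ are $O(\sqrt L)$.

The numerator of (3.2) is $O(h_l^\sigma)$, and it vanishes unless $t(x)<h_l$. By (3.3), the truncation error for $1/(P_lP_{l+1})$ is at most $CJ_l\rho^{-J_l}$. The integrated bias at level $l$ is therefore at most $Ch_l^{1+\sigma}J_l\rho^{-J_l}\le C\sqrt L\,\epsilon$. The remaining difference $g_x[S_x]-g_x[S_{l^*}]$ has integrated absolute value at most $Ch_{l^*}^{1+\sigma}\le C\epsilon$. Summing proves the first assertion.

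The polynomial at level $l$ is linear in $(Q_l,Q_{l+1})$, and the absolute values of its coefficients sum to at most $C^{J_l}$. Write $h_l=n^{-1/p}e^{-w_l}$. A group mean estimating $P_l$ or $P_{l+1}$ has second moment at most

$$C\{1+J_0/(nh_l^p)\}\le CJ_0e^{pw_l^+}.$$

For $Q_l$ or $Q_{l+1}$, this bound is multiplied by $V$. By independence of the groups, the estimator at level $l$ has second moment at most

$$V(CJ_0)^{J_l+2}\exp\{pw_l^+(J_l+2)\}.$$

Now $J_l\le1+\{a-(1+\sigma)w_l\}/\log\rho$ and $w_l^+=O(\sqrt L)$. Also $w\{a-(1+\sigma)w\}\le a^2/\{4(1+\sigma)\}$ for every $w$. Summing over the levels gives

$$\sup_x\mathbb E\hat D(x)^2\le\bar V:=V\exp\Big\{\frac{pa^2}{4(1+\sigma)\log\rho}+C\sqrt L\log L\Big\}.$$

Let $\hat D_i$ be $\hat D$ with observation $i$ replaced by an independent copy. The two functions differ at $x$ only if $t(x)<h_0$ and $S_x^{h_0}$ contains the old or the new input. Such points $x$ have volume at most $Ch_0^p$.

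Each $\hat D(x)$ is a sum of functions of at most $J_0+2$ observations. Its Hoeffding decomposition therefore gives $\sum_i\mathbb E\{\hat D(x)-\hat D_i(x)\}^2\le2(J_0+2)\bar V$. By the Efron–Stein and Cauchy–Schwarz inequalities,

$$\mathbb V\Big(\int\phi\hat D\,dx\Big)\le Ch_0^p\int_{t<h_0}\sum_i\mathbb E(\hat D-\hat D_i)^2dx\le CJ_0h_0^{p+1}\bar V.$$

Finally $n^{-1}\int\mathbb E\hat D^2dx\le Ch_0\bar V/n$. The powers of $L$ are absorbed in the exponential. ∎

### A.3 Proof of Theorem 2

Let $r_n$ be the rate in (2.3). Then $n^{-1/\nu}=O(r_n)$, and $n^{-(1+\sigma)/p-c}=O(r_n)$ for every $c>0$. Moreover,

$$H^{1+\sigma+s}=O(r_n).\tag{A.12}$$

Indeed, the exponent $(1+\sigma+s)/(p+s\nu)$ lies between $(1+\sigma)/p$ and $1/\nu$, and strictly so when these differ.

We have $\tau=\int R\,\pi f\,dx\big/\int\pi f\,dx$, where $\pi=\pi(z|\cdot)$. The denominator of (3.4) has mean absolute error $O(n^{-1/\nu})$. Since $\tilde R$ is bounded, the same holds for $\text{Ave}[K_b(Z_i)\tilde R(X_i)]$ as an estimator of $\int\tilde R\,\pi f\,dx$. It remains to analyze the correction.

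**The linearization error.** By Lemmas 1 and 2 and the Cauchy–Schwarz inequality,

$$\mathbb E\int\big|(R-\tilde R)\pi-\tilde\pi\,\mu_x[S_x]\big|f\,dx\le C\int e^\vartheta dx+CH^s\int e\,dx.\tag{A.13}$$

For $j\in\{1,\vartheta\}$, integration over the depth gives

$$\int e^j\,dx\le C\big\{H^{1+js}+n^{-j/\nu}L+\mathbb 1(s>1)\,n^{-(1+j)/p}\big\}.$$

In the cases covered by the theorem, $2s\ge\vartheta s\ge\sigma+s$. By (A.12), the right-hand side of (A.13) is $O(r_n)$.

**The term $\hat\ell_0$.** Condition on $\mathcal S^1$. The set $S_x^{h_0}$ contains no observation of $\mathcal S^2$ with probability at most $e^{-cL^2}$. So (3.1) gives

$$\mathbb E\hat\ell_0(x)=\mu_x[S_x^{h_0}]+O(b^2),\qquad\mathbb E\hat\ell_0(x)^2\le Cb^{-r}.$$

Deleting an observation with input $x'$ affects $\hat\ell_0(x)$ only if $x'\in S_x^{h_0}$. The change is a difference of two terms, each with second moment $O(b^{-r})$ given all the inputs, divided by the number of observations in $S_x^{h_0}$. Given $x'$, its root mean square is therefore at most

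$$\frac{Cb^{-r/2}}{n\,(t(x)\vee h_0)^p}.$$

The condition $x'\in S_x^{h_0}$ requires $t(x)\vee h_0\ge t(x')$ and $|x-x'|\le2(t(x)\vee h_0)$. Integrating the last display over these $x$ gives at most $Cb^{-r/2}n^{-1}\{1+\log(1/t(x'))\}$. The logarithm is square integrable. By the Minkowski and Efron–Stein inequalities,

$$\mathbb V\Big(\int\hat\ell_0\,\tilde\pi f\,dx\Big)\le\frac C{nb^r}=Cn^{-2/\nu}.$$

Replacing the integral by the mean over $\mathcal S^4$ adds a variance of at most the same order.

**The term $\hat\ell_1$.** The remaining target is $\int\{\mu_x[S_x]-\mu_x[S_x^{h_0}]\}\tilde\pi f\,dx$. It is $O(h_0^{1+\sigma})$, which is $O(r_n)$ when $p<p^*$. Suppose now that $p\ge p^*$.

For $s\le1$, apply Lemma 3 with $V=C(b')^{-r}=n^{rs/(2p)}e^{O(\sqrt L)}$. By (3.1), smoothing in $Z$ adds an integrated bias at most $Ch_0(b')^2=C\epsilon$.

For $s>1$, we have

$$\mu_x[S_x]-\mu_x[S_x^{h_0}]=\mathcal L_x(\nabla\mathbf k(x))\cdot\big(X[S_x]-X[S_x^{h_0}]\big)+O(h_0^s)$$

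on $\{t<h_0\}$. The remainder and the estimation of the gradient cost at most $C(h_0^{1+s}+h_0^2H^{s-1})=O(r_n)$ in expectation. Apply Lemma 3 to each coordinate, with $V=Ch_0^2$.

In both cases $Vn^{-1-1/p}\le\epsilon^2n^{-\kappa/p}e^{C\sqrt L}$. By the definition of $\gamma$, the variance due to $\mathcal S^3$ and $\mathcal S^4$ is at most

$$\epsilon^2\exp\Big\{\frac{p\,(a^2-\gamma^2L)}{4(1+\sigma)\log\rho}+C\sqrt L\log L\Big\}.$$

With $a=\gamma\sqrt L-C_1\log L$ and $C_1$ large, this is at most $\epsilon^2$. The bias from Lemma 3 is $O(L\epsilon)=O(\epsilon_nL^{C_1+1})$. This is the asserted rate if $p>p^*$, and it is $o(n^{-1/\nu})$ if $p=p^*$. ∎

### A.4 Proof of Proposition 1

Let $\varphi_0$ be the value of $\varphi$ at the uniform distribution on $[1,2]$, and let $\hat F^{(j)}$ be the empirical distribution of $j$ draws from it. Put $a_j=\mathbb E\varphi(\hat F^{(j)})/\varphi_0-1$. By (A.1),

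$$\mathbb E|\varphi(\hat F^{(j)})-\varphi_0|\le Cj^{-1/2}.\tag{A.14}$$

For $m\ge2$, Jensen's inequality gives $a_j<0$. For $\alpha=1-1/d$,

$$\varphi_0a_j=\frac{\lceil\alpha j\rceil}{j+1}-\alpha=\frac1d-\frac{\lfloor j/d\rfloor+1}{j+1}\le0,$$

with strict inequality at $j=d$.

Put $N=n(2b_n)^r$. Consider a firm of depth $t$ in the regression window. Besides itself, it has $\text{Bin}(n-1,t^p)$ peers and $\text{Bin}(n-1,Nt^p/n)$ conditional peers. The outputs are independent of which firms are peers.

By (A.14), replacing the denominators of the estimated ratios by $\varphi_0$ causes an error of order

$$\int_0^1(1\vee nt^p)^{-1/2}dt=O(n^{-1/p})=o(N^{-1/p})$$

in probability. Here we used $p\ge3$. Since $n^{-1}\sum_iK_{b_n'}(Z_i)\to1$ in probability, it suffices to study

$$U=\frac1n\sum_iK_{b_n'}(Z_i)\big\{\varphi(\hat F_{X_i,Z_i})/\varphi_0-1\big\}.$$

For a fixed $D\ge1$, let $U_D$ retain only the firms of depth at most $DN^{-1/p}$. Then (A.14) gives

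$$N^{1/p}\,\mathbb E|U-U_D|\le CD^{1-p/2},$$

while the Poisson limit of the binomial distribution gives

$$N^{1/p}\,\mathbb EU_D\longrightarrow p\int_0^D\sum_{j\ge0}e^{-u^p}\frac{u^{pj}}{j!}\,a_{j+1}\,du.$$

An observation can affect $U_D$ only if its depth is at most $DN^{-1/p}$ and its environment is within $b_n+b_n'$ of $z$. This has probability $O(N^{1-1/p}/n)$. It then affects its own term and those of the retained firms for which it is a conditional peer. Their number is dominated by a binomial variable with bounded mean, and each term changes by $O(1/N)$. The Efron–Stein inequality yields $\mathbb V(U_D)=O(N^{-1-1/p})=o(N^{-2/p})$.

Letting first $n$ and then $D$ tend to infinity, we obtain

$$N^{1/p}(\hat\tau_n^z-1)\xrightarrow{\ P\ }\sum_{j\ge0}\frac{\Gamma(j+1/p)}{j!}\,a_{j+1}<0.$$

The series converges absolutely by (A.14). As $N^{1/p}$ is a constant multiple of $n^\beta$, this proves (4.1).

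A random subsample is itself an iid sample of size $n'$, so (4.1) applies to it. If $n'/n\to u\in[0,1)$, then

$$n^\beta(n'/n)^{1/\nu}\big(\hat\tau_{n'}^{*,z}-\hat\tau_n^z\big)\xrightarrow{\ P\ }-\mu\,(u^{1/\nu-\beta}-u^{1/\nu}).$$

By Markov's inequality, every fixed quantile of the conditional distribution of the left-hand side, given the data, has the same limit. For both endpoints of the interval we conclude that

$$n^\beta(\text{endpoint}-1)\xrightarrow{\ P\ }-\mu\,(1-u^{1/\nu-\beta}+u^{1/\nu})<0.\qquad∎$$
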